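# Choosing the Weights of SLOPE by SURE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Stein Unbiased Risk Estimate (SURE) can be minimized exactly along the solution path of SLOPE, and the minima obtained for different weight sequences can be compared. We ask how many weights may be chosen in this way. For any design of rank $r$ and any $d$-dimensional family of weights, we prove an oracle inequality whose additive remainder is $r^{1/3}d^{2/3}$, up to logarithmic factors. This order is attained for every $d$, already for an orthogonal design and pure noise. For the path with quasi-spherical weights we obtain the limit law of the error. In that example SURE prefers SLOPE to LASSO with probability tending to one, although the prediction error of SLOPE is larger by a polynomial factor.

## 1 Introduction

Consider the model $y=X\beta+\xi$, where $X\in\mathbb R^{n\times p}$ has rank $r\ge1$ and $\xi\sim N(0,I_n)$. The noise variance is known and normalized to one. Given weights in $\mathbb R^{p+}=\{\lambda:\lambda_1>\dots>\lambda_p>0\}$, the SLOPE estimator $\widehat\beta(\lambda)$ [2] solves
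$$\min_{b\in\mathbb R^p}\ \frac12\|y-Xb\|^2+J_\lambda(b),\qquad J_\lambda(b)=\sum_{i=1}^p\lambda_i|b|_{\downarrow i},$$
where $|b|_{\downarrow i}$ is the $i$-th largest absolute value of a component of $b$. If $k(\lambda)$ is the number of non-null clusters of $\widehat\beta(\lambda)$, then
$$\mathrm{sure}(\lambda)=\|y-X\widehat\beta(\lambda)\|^2-n+2k(\lambda)$$
estimates the prediction error without bias for each fixed $\lambda$ [13, 17].

Dupuis and Tardivel [7] compute the path $\gamma\mapsto\widehat\beta(\gamma\lambda)$ and minimize SURE exactly along it. They then compare two weight sequences through these minima. On a real data set, the quasi-spherical weights of [15] reach a smaller value than LASSO, which they read as an indication that SLOPE predicts better. This amounts to using SURE to choose the shape of the penalty as well as its scale. How reliable is such a choice, and how many of the $p$ weights can be left to it?

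The downward bias of a minimized SURE is studied in [5, 18]. Guarantees for tuning by SURE are available for ordered linear smoothers [12], for soft thresholding [6] and for LASSO with a Gaussian design [14]. The closest result for arbitrary designs is that of Bellec and Zhang [1], who select among finitely many Lipschitz estimators. It does not extend to exact minimization by approximation, because $k(\lambda)$ is discontinuous and may dip between the points of any grid. The design of SLOPE weights is considered in [4, 10, 19]. We know of no analysis of their selection by SURE.

We show that the cost of choosing $d$ parameters of the weight sequence is $r^{1/3}d^{2/3}$, up to logarithmic factors. The upper bound (Theorem 2) makes no assumption on $X$. Theorems 3 and 4 give matching examples, ranging from a single path, where the cost is $p^{1/3}$, to the set of all weights, where it is linear in $p$. Theorem 4 also shows that the comparison made in [7] can be systematically reversed.

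## 2 Basic notions

### 2.1 Cuts and residuals

Write $\Lambda_i=\lambda_1+\dots+\lambda_i$, and let $\|v\|_{(i)}$ be the sum of the $i$ largest absolute values of the components of $v$. The *pattern* $\mathrm{patt}(v)$ records the signs of these components and the ranking of their absolute values, ties included.

**Definition 1** *An index $i$ is a* cut *of $b\in\mathbb R^p$ if $|b|_{\downarrow i}>|b|_{\downarrow i+1}$, where $|b|_{\downarrow p+1}=0$.*

Thus $k(\lambda)$ is the number of cuts of $\widehat\beta(\lambda)$. If there are several solutions, we take one with the fewest cuts.

The fitted value $\mu_\lambda=X\widehat\beta(\lambda)$ depends only on the projection of $y$ onto $H=\mathrm{col}(X)$. For $y\in H$ we use three facts.

**(F1)** By the optimality conditions, the residual $u_\lambda=y-\mu_\lambda$ is the projection of $y$ onto the polytope
$$B_\lambda=\{u\in H:\|X'u\|_{(i)}\le\Lambda_i\text{ for all }i\}.$$
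Hence $y\mapsto\mu_\lambda$ is 1-Lipschitz, and its Jacobian is almost everywhere symmetric with eigenvalues in $[0,1]$.

**(F2)** For a cut $i$ of $\widehat\beta(\lambda)$, let $s^i\in\{-1,0,1\}^p$ be the signed indicator of its $i$ largest components in absolute value. Then $\langle Xs^i,u_\lambda\rangle=\|X'u_\lambda\|_{(i)}=\Lambda_i$ [7, formula (2) and Theorem 2]. The constraints of index $i\pm1$ force the components of $|X'u_\lambda|$ to be at least $\lambda_i$ on the support of $s^i$ and at most $\lambda_{i+1}$ elsewhere. So $s^i$ is determined by $i$ and $\mathrm{patt}(X'u_\lambda)$.

**(F3)** The space $V_\lambda$ spanned by the vectors $Xs^i$ contains $\mu_\lambda$. It has dimension $k(\lambda)$, by the proof of [7, Lemma 2]. For fixed $\lambda$ and almost every $y$, the Jacobian of $\mu_\lambda$ is the orthogonal projector onto $V_\lambda$, by the affine formula of [7, Theorem 1].

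### 2.2 Families of weights

**Definition 2** *Let $1\le d\le p$. A* family of dimension $d$ *is a nonempty set $\mathcal L\subset\mathbb R^{p+}$ which is stable under positive scaling and is contained in a union of at most $p^d$ linear subspaces of dimension at most $d$.*

**Example 1** *A single path $\{\gamma\lambda:\gamma>0\}$ has dimension 1, and the OSCAR weights [3] have dimension 2. Let $\mathcal L_d$ be the set of $\lambda\in\mathbb R^{p+}$ whose $p$ gaps $\lambda_i-\lambda_{i+1}$, with $\lambda_{p+1}=0$, are all equal except for at most $d-1$ of them. This family has dimension $d$, and $\mathcal L_p=\mathbb R^{p+}$.*

We define the loss, the oracle loss and the centered criterion by
$$\ell(\lambda)=\|\mu_\lambda-X\beta\|^2,\qquad \ell^*=\inf_{\mathcal L}\ell,\qquad S(\lambda)=\mathrm{sure}(\lambda)-(\|\xi\|^2-n).$$
The centering does not depend on $\lambda$, so it affects no comparison. Expanding the square gives
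$$S(\lambda)=\ell(\lambda)-2\Delta(\lambda),\qquad \Delta(\lambda)=\langle\xi,\mu_\lambda-X\beta\rangle-k(\lambda).\tag{1}$$
The infimum of SURE need not be attained, so $\widehat\lambda\in\mathcal L$ denotes any measurable choice with $\mathrm{sure}(\widehat\lambda)\le\inf_{\mathcal L}\mathrm{sure}+1$. The letters $c$ and $C$ stand for positive absolute constants, which may change from line to line.

## 3 SURE over a family of weights

### 3.1 A uniform bound

The first result limits the amount by which SURE can underestimate the loss, simultaneously over the whole family.

**Theorem 1** *Let $\mathcal L$ be a family of dimension $d$ and let $q\ge\max\{3,p,\|X\beta\|\}$. With probability at least $1-1/q$,*
$$\ell(\lambda)-S(\lambda)\le C(\log q)^{3/2}\sqrt{d\,\big(d+k(\lambda)+\ell(\lambda)\big)}\qquad\text{for all }\lambda\in\mathcal L.$$

A union bound over patterns is too coarse for this statement, since there are already $3^p-1$ patterns with one non-null cluster. The proof instead weighs the patterns of the gradient $X'u_\lambda$ by their solid angles. This shows that, at any small scale, the face of $B_\lambda$ containing the residual is thin in only a few directions. We then compare smoothed versions of $k(\lambda)$ across scales.

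### 3.2 Oracle inequality

**Theorem 2** *Under the assumptions of Theorem 1, set $R=r^{1/3}d^{2/3}\log^2q$. With probability at least $1-1/q$,*
$$\ell(\widehat\lambda)-\ell^*\le C\big(R+R^{3/4}(\ell^*)^{1/4}\big),$$
*and $|S(\widehat\lambda)-\ell^*|$ satisfies the same bound. In particular, $\ell(\widehat\lambda)\le(1+\delta)\ell^*+C\delta^{-1/3}R$ for every $\delta\in(0,1]$.*

SURE is therefore asymptotically as good as the oracle when $\ell^*/R\to\infty$. Whatever the oracle loss, the excess loss is $o(r)$ when $d\log^3q=o(r)$.

**Remark 1** *The exponents can be anticipated as follows. The number of clusters is close to $\langle\xi,\mu_\lambda-X\beta\rangle$. A dense fit with small coefficients makes this quantity as large as $\sqrt{r\ell}$, which may far exceed $\ell$. Optimizing $d$ parameters gains about $\sqrt{dk}$ from fluctuations, and $\sqrt d\,(r\ell)^{1/4}$ exceeds $\ell$ until $\ell=r^{1/3}d^{2/3}$.*

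## 4 Sharpness for an orthogonal design

In this section $X=I_p$ and $\beta=0$. Large weights give the null estimator, so $\ell^*=0$ for every family.

### 4.1 Several parameters

**Theorem 3** *Let $3\le d\le p$ and $\mathcal L=\mathcal L_d$. With probability tending to one as $p\to\infty$, uniformly in $d$,*
$$S(\widehat\lambda)\le-c\,p^{1/3}d^{2/3}\qquad\text{and}\qquad \ell(\widehat\lambda)\ge c\,p^{1/3}d^{2/3}\max\big\{(\log p)^{-6},(d/p)^{2/3}\big\}.$$

In particular, minimizing SURE over all weights gives a loss of order $p$, which is the order of the loss of least squares.

### 4.2 A single path and the comparison with LASSO

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function, and set
$$\omega=\max_{s\ge0}\frac{2\varphi(s)^2}{\bar\Phi(s)}\approx0.81.$$
Let $\mathbb W$ be a standard Brownian motion and let $\tau$ minimize $t^2+2\mathbb W(t)$ over $t\ge0$. Almost surely $\tau$ is unique [11, Lemma 2.6]. By the law of the iterated logarithm at zero, $\tau>0$ and the minimum is negative.

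**Theorem 4** *Let $\mathcal L$ be the path of the quasi-spherical weights $\lambda_i=\sqrt i-\sqrt{i-1}$, and let $\nu=(\omega p)^{1/3}$. As $p\to\infty$:*

1. *We have the convergence in distribution*
$$\Big(\frac{\ell(\widehat\lambda)}{\nu},\ \frac{k(\widehat\lambda)}{\nu^2},\ \frac{S(\widehat\lambda)}{\nu}\Big)\longrightarrow\big(\tau^2,\ \tau,\ \tau^2+2\mathbb W(\tau)\big).$$
2. *For LASSO tuned by SURE, the loss and the centered criterion are $O_P(\log^4p)$. Hence, with probability tending to one, SLOPE has the smaller SURE minimum and the larger loss.*

Theorems 3 and 4 show that, for every $d$, the remainder $R$ in Theorem 2 can be improved by logarithmic factors at most. Theorem 4 is asymptotic, so it does not decide which estimator is better on the data of [7], where $p=11$. It shows that a smaller SURE minimum is not enough to decide.

## 5 Conclusion and future works

SURE can tune a nearly linear number of SLOPE weights on any design, at a worst-case cost of $r^{1/3}d^{2/3}$ up to logarithmic factors. This cost is already polynomial for one path.

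We have not optimized the logarithms, and we have not shown that the term $R^{3/4}(\ell^*)^{1/4}$ is sharp when $\ell^*\gg R$. Our lower bounds concern particular families, and it would be useful to know the cost of each given weight sequence. The case of an estimated noise variance also remains open.

## 6 Appendix

### Conventions for Theorems 1 and 2

We work in $H$. Let $z$ be the projection of $\xi$ onto $H$, replace $y$ by $X\beta+z$, and put $f_\lambda(z)=\mu_\lambda-X\beta=z-u_\lambda$. Set
$$L=\log q,\qquad \varepsilon_i=q^{-20\cdot2^i}\quad(i\ge0),\qquad K=K(\lambda)=\lceil d+k(\lambda)+\ell(\lambda)\rceil.$$
Replacing $q$ by a fixed power of $q$ only changes constants. We may thus assume $q\ge9$, and a failure probability of $C/q$ suffices. With probability at least $1-1/q$,
$$\|z\|\le\sqrt r+\sqrt{2L}\le q,\tag{2}$$
and we work on this event. Then $\|u_\lambda\|\le\|y\|\le2q$ and $\|f_\lambda\|\le3q$ for all $\lambda$.

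### A Gaussian inequality and a net

The first lemma rests on the Gaussian change of variables formula (see [16]). It is an exponential counterpart of the variance identity in [1].

**Lemma 1** *Let $G:H\to H$ be 1-Lipschitz with an almost everywhere symmetric Jacobian. Let $x\ge1$ and $v=\|G(z)\|^2+\|\nabla G(z)\|_F^2$. With probability at least $1-2q^2e^{-x}$, either $v>q^4$ or*
$$|\langle z,G(z)\rangle-\mathrm{tr}\,\nabla G(z)|\le2\sqrt{vx}+2x.$$

**Proof:** For $|t|\le1/2$ the map $z\mapsto z-tG(z)$ is a bi-Lipschitz bijection, so
$$\mathbb E\big[\det(I-t\nabla G)\,e^{t\langle z,G\rangle-t^2\|G\|^2/2}\big]=1.$$
Since $\log(1-a)\ge-a-a^2$ for $|a|\le1/2$, we get $\mathbb E\exp\{t(\langle z,G\rangle-\mathrm{tr}\nabla G)-t^2v\}\le1$.

Apply Markov's inequality with $t=\pm1/m$ for all integers $2\le m\le\lceil q^2\rceil$. With the stated probability, $|\langle z,G\rangle-\mathrm{tr}\nabla G|\le v/m+mx$ for all these $m$. Take $m=\max\{2,\lceil\sqrt{v/x}\rceil\}$. ∎

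**Lemma 2** *For $0<\delta\le1$ there is a deterministic set $\Gamma\subset\mathcal L$ of size at most $(q/\delta)^{Cd}$ with the following property. For each $\lambda\in\mathcal L$, some $g\in\Gamma$ satisfies $\|u_\lambda(y)-u_g(y)\|\le\delta$ for all $y\in H$ with $\|y\|\le3q$.*

**Proof:** Put $Y=3q$ and $Z=4pY/\delta^2$, and let $\sigma_1,\dots,\sigma_r$ be the positive singular values of $X$. Note that
$$\{u\in H:\|X'u\|\le\lambda_1/p\}\subset B_\lambda\subset\{u\in H:\|X'u\|\le\sqrt p\,\lambda_1\}.$$

Suppose first that $\lambda_1$ lies in none of the intervals $[\sigma_j/Z,\sigma_jZ]$. Let $P$ project onto the singular directions with $\sigma_j<\lambda_1/Z$. Then $Py\in B_\lambda$, and $\|(I-P)u\|\le\sqrt p/Z$ on $B_\lambda$. From $\langle y-u_\lambda,Py-u_\lambda\rangle\le0$ we get
$$\|Py-u_\lambda\|^2\le\langle(I-P)y,u_\lambda\rangle\le\delta^2/4.$$
There are at most $r+1$ such projectors, and one element of $\mathcal L$ suffices for each.

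Next, suppose $\|\lambda-g\|_\infty\le\kappa\lambda_1/p$, where $\kappa=\delta^2/(2Y^2)$. Then $(1-\kappa)u_\lambda\in B_g$ and $(1-\kappa)u_g\in B_\lambda$. Adding the two projection inequalities gives
$$\|u_\lambda-u_g\|^2\le\kappa\big(\langle\mu_\lambda,u_g\rangle+\langle\mu_g,u_\lambda\rangle\big)\le\delta^2.$$
In each subspace of Definition 2, the elements of $\mathcal L$ with $\lambda_1\in[\sigma_j/Z,\sigma_jZ]$ admit a sup-norm net of mesh $\kappa\sigma_j/(pZ)$ and size at most $(3pZ^2/\kappa)^d$. We take the union of these at most $rp^d$ nets. ∎

### Thickness of the face containing the residual

By a face we mean a relatively open face, possibly the polyhedron itself. The next lemma is in the spirit of the comparison between caps and Macbeath regions [9].

**Lemma 3** *Let $u$ belong to a relatively open polyhedron $Q\subset H$, and let $\rho>0$. There are a subspace $W$, a face $\Phi$ of $\overline Q$ and a point $w\in\Phi$ such that:*

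1. *$u+x\in\overline Q$ for all $x\in W$ with $\|x\|\le\rho$;*
2. *$\dim\Phi\le\dim W$, $\|u-w\|\le2r\rho$, and $u-w$ is orthogonal to the direction of $\Phi$.*

**Proof:** Let $D$ be the direction of $Q$, and write $\overline Q-u=\{x\in D:\langle a_i,x\rangle\le1\text{ for all }i\}$ with $a_i\in D$. Choose a set $I$ maximizing the $|I|$-dimensional volume spanned by $(\rho a_i)_{i\in I}$, the empty set having volume one. Let $T$ be the span of these vectors and $W=D\cap T^\perp$.

Adding an index does not increase the volume. Thus every $a_i$ is within $1/\rho$ of $T$, which proves statement 1. Removing an index does not increase the volume either. Thus the basis of $T$ dual to $(a_i)_{i\in I}$ consists of vectors of norm at most $\rho$.

The polyhedron $(\overline Q-u)\cap T$ contains no line, and $\sum_{i\in I}\langle a_i,\cdot\rangle$ is bounded above on it. This sum is therefore maximized at a vertex $x$. Its value is nonnegative and each term is at most one, so $\sum_{i\in I}|\langle a_i,x\rangle|\le2|I|$. It follows that $\|x\|\le2r\rho$.

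The constraints active at $x$ have rank at least $|I|$, so $u+x$ lies in a face of dimension at most $\dim W$. Let $w$ be the point nearest to $u$ in the closure of that face, and let $\Phi$ be the face containing $w$. ∎

**Lemma 4** *On (2), outside an event of probability at most $1/q$, the following holds for all $i\ge0$ and all $\lambda\in\mathcal L$ with $\langle z,f_\lambda\rangle\ge0$. There is a subspace $W\subset H$, orthogonal to $V_\lambda$, such that*
$$\mathrm{codim}\,W\le k(\lambda)+d+11K2^{-i},$$
*and $u_\lambda+x\in B_\lambda$ for all $x\in W$ with $\|x\|\le q\varepsilon_i$.*

**Proof: 1) Cells.** Fix one of the subspaces $E$ of Definition 2. Partition $H\times E$ into *cells* according to $\mathrm{patt}(X'u)$ and the signs of the $p$ numbers $\Lambda_j-\|X'u\|_{(j)}$. A cell is a cone defined by linear equalities and at most $2p$ strict linear inequalities. The faces of its closure are cells.

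Recall that $N$ linear forms on a space of dimension $e$ take at most $(2N+1)^e$ sign vectors. The pattern is determined by $p^2$ forms, and the remaining signs are then determined by $p$ forms. Since $(2p^2+1)(2p+1)\le q^4$, we obtain the first of two counts.

(a) A subspace of dimension $e$ meets at most $q^{4e}$ cells.

(b) A cell $\Psi$ of codimension $e$ lies in the closure of at most $q^{4(e+1)}$ cells.

To prove (b), fix $x_0\in\Psi$ and let $P$ project onto $\mathrm{span}\,\Psi$. If $\Psi\subset\overline Q$ and $x\in Q$, then $x+(tx_0-Px)\in Q$ for large $t$. So $Q$ meets $\mathbb Rx_0+(\mathrm{span}\,\Psi)^\perp$, and (a) applies.

For a cell $\Phi$, let $\Phi^\circ$ be the projection of $\overline\Phi$ onto $H$. All the nonempty fibers $\Phi_\lambda=\{u:(u,\lambda)\in\Phi\}$ have the same direction $H_\Phi$. Moreover $\dim\Phi^\circ\le\dim\Phi\le\dim H_\Phi+d$.

**2) The bad events.** Let $Q$ be the cell of $(u_\lambda,\lambda)$ and $k=k(\lambda)$. We have $\overline{Q_\lambda}\subset B_\lambda$. By (F2), $V=V_\lambda$ is orthogonal to $H_Q$, and there are at most $p^k$ possible spaces $V$ for given $Q$ and $k$.

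Apply Lemma 3 to $Q_\lambda$ with $\rho=q\varepsilon_i$. If the conclusion of Lemma 4 fails, we obtain a face $\Phi$ of $\overline Q$ and a point $w\in\Phi_\lambda$ such that
$$s:=\dim H_\Phi=r-k-d-j,\qquad j>11K2^{-i},$$
$$u_\lambda-w\perp H_\Phi,\qquad\|u_\lambda-w\|\le\eta:=q^3\varepsilon_i.$$

Fix $(i,j,k,K,Q,\Phi,V)$. We bound the probability that this occurs for some $\lambda$. Decompose $H$ orthogonally as $H_0\oplus H_1\oplus H_2$, where $H_0=H_\Phi$ and $H_1=(\mathrm{span}\,\Phi^\circ+V)^\perp$. Then $\dim H_1\ge j$ and $\dim H_2\le k+d$. Since $y-u_\lambda\in V$, the corresponding projections satisfy
$$P_0y=P_0w,\qquad\|P_1y\|\le\eta,\qquad\|P_2z\|\le q.$$
Also, because $\langle z,f_\lambda\rangle\ge0$,
$$\|z\|^2=\|u_\lambda\|^2+2\langle z,f_\lambda\rangle-\ell(\lambda)\ge\|w\|^2-1-K.$$

For $x\in P_0\Phi^\circ$, let $w(x)$ be the point of least norm in $\Phi^\circ$ with $P_0w(x)=x$. A ball of radius $a$ in dimension $e$ has volume at most $(\sqrt{2\pi}\,a)^e$. Integrating the Gaussian density, we find that the probability is at most
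$$e^K\eta^jq^{k+d}\,I(\Phi),\qquad I(\Phi)=(2\pi)^{-s/2}\int_{P_0\Phi^\circ}e^{-\|w(x)\|^2/2}\,dx.\tag{3}$$

**3) Summing over cells.** We claim that
$$\sum_{(Q,\Phi):\ \dim H_\Phi=s}I(\Phi)\le q^{2d}\,q^{12(r-s+d+1)}.\tag{4}$$
For $s=0$ this follows from (a). For $s\ge1$ we use a random section, as in Crofton's formula.

The polyhedron $\{(w,\lambda)\in\overline\Phi:P_0w=x\}$ is defined by at most $2p$ inequalities in an affine space of dimension at most $d$. A minimizer of $\|w\|$ on it also minimizes $\|w\|$ on the affine hull of its face. That hull is obtained by turning at most $d$ inequalities into equalities, and there are at most $(2p+1)^d\le q^{2d}$ ways to do so.

Each choice defines a linear subspace of $\mathrm{span}\,\Phi$. Let $G$ be its projection onto $H$. Then $w(x)$ lies in $T=G\cap(G\cap H_0^\perp)^\perp$. This subspace does not depend on $x$, and $P_0$ is injective on it. If $\dim T<s$, the corresponding points $x$ form a null set. If $\dim T=s$, they contribute to $I(\Phi)$ at most the standard Gaussian measure of $T\cap\Phi^\circ$ in $T$, because $P_0$ does not increase volumes.

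Let $F$ be a uniformly random subspace of $H$ of dimension $r-s+1$. When $\dim T=s$, the intersection $F\cap T$ is a uniformly random line of $T$. Hence
$$I(\Phi)\le q^{2d}\,\mathbb P(F\cap\Phi^\circ\ne\{0\}).$$
If $F\cap\Phi^\circ\neq\{0\}$, some cell $\Psi\subset\overline\Phi\subset\overline Q$ meets $(F\setminus\{0\})\times E$. Almost surely every such cell has dimension at least $s$, since $F$ meets a fixed subspace of dimension less than $s$ only at zero. By (a) there are at most $q^{4(r-s+d+1)}$ choices of $\Psi$. By (b), each leaves at most as many choices of $\Phi$ and at most as many of $Q$. This proves (4).

**4) Conclusion.** We have $r-s+d+1=k+2d+j+1$. Summing (3) over $E$, $Q$, $\Phi$ and $V$ gives at most
$$q^{41K+12j}\eta^j\le q^{41K-5\cdot2^ij}\le q^{-3K-2^ij}.$$
The sum of these bounds over $K\ge1$, $0\le k<K$, $i\ge0$ and $j\ge1$ is less than $1/q$. ∎

### Proof of Theorem 1

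**1) Smoothing.** Let $f^i_\lambda(z)$ be the average of $f_\lambda$ over the ball of radius $\varepsilon_i$ centered at $z$, and let $A_i$ be its Jacobian. Then $0\preceq A_i\preceq I$ and $\|f_\lambda^i-f_\lambda\|\le\varepsilon_i$. If $\zeta$ is uniform on the unit sphere of $H$, the divergence theorem gives
$$A_i=\frac r{\varepsilon_i}\,\mathbb E_\zeta\big[\mu_\lambda(y+\varepsilon_i\zeta)\,\zeta'\big].\tag{5}$$

Let $\Gamma_i$ be the net of Lemma 2 for $\delta=\varepsilon_i/q$, so that $\log|\Gamma_i|\le Cd2^iL$. We apply Lemma 1 to $f_g^0$ for $g\in\Gamma_0$ with $x=CdL$, and to $f_g^i-f_g^{i+1}$ for $g\in\Gamma_{i+1}$ with $x=Cd2^iL$. These differences are 1-Lipschitz because $-I\preceq A_i-A_{i+1}\preceq I$. The alternative $v>q^4$ is excluded by (2). For $C$ large, the failure probabilities sum to at most $1/q$.

By (5), passing from $\lambda$ to its net point changes each Jacobian involved by at most one in nuclear norm. It changes the norms of the fields, and their inner products with $z$, by at most a constant. Therefore, for all $\lambda\in\mathcal L$ and $i\ge0$,
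$$\langle z,f_\lambda\rangle-\mathrm{tr}A_0\le C\sqrt{(\ell(\lambda)+\mathrm{tr}A_0)\,dL}+CdL,\tag{6}$$
$$\mathrm{tr}(A_i-A_{i+1})\le C\|A_i-A_{i+1}\|_F\sqrt{d2^iL}+Cd2^iL.\tag{7}$$

**2) The smoothed Jacobians are nearly supported on $V_\lambda$.** Fix $\lambda$ and omit it from the notation. By (1) we may assume $\langle z,f\rangle\ge0$. Take $W$ from Lemma 4, and let $\tilde\mu$ and $\tilde u$ be the fit and the residual at $y+\varepsilon_i\zeta$. For $x\in W$ with $\|x\|\le q\varepsilon_i$, the projection inequalities give
$$\langle\tilde\mu,x\rangle\le\langle\tilde\mu,\tilde u-u\rangle\le\langle\tilde\mu-\mu,\tilde u-u\rangle\le\varepsilon_i^2.$$
Thus $\|P_W\tilde\mu\|\le\varepsilon_i/q$, and (5) yields $\mathrm{tr}(P_WA_i)\le1$.

Let $P$ project onto $V$, and set $t_i=\mathrm{tr}((I-P)A_i)$ and $e_i=\mathrm{tr}A_i-k$. The bound on the codimension of $W$ gives
$$e_i\le t_i\le2d+11K2^{-i}.\tag{8}$$
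Since $A_i^2\preceq A_i$, we also have
$$\|A_i-P\|_F^2\le\mathrm{tr}A_i-2\,\mathrm{tr}(PA_i)+k=2t_i-e_i.\tag{9}$$

**3) Chaining.** Let $i^*$ be the first index such that $e_i\le0$ or $4^idL\ge K$. Then $i^*\le CL$, and (8) gives $e_{i^*}\le C\sqrt{KdL}$.

Let $i<i^*$ and suppose that $D_i=e_i-e_{i+1}$ is positive. We have $e_i>0$, $-e_{i+1}\le D_i$ and $d\le K2^{-i}$. So (8) and (9) give
$$\|A_i-A_{i+1}\|_F^2\le C(K2^{-i}+D_i).$$
Inserting this in (7) and solving for $D_i$, we obtain
$$D_i\le C\sqrt{KdL}+Cd2^iL\le C\sqrt{KdL}.$$
Summing over $i<i^*$ gives $e_0\le CL^{3/2}\sqrt{dK}$.

Finally $\mathrm{tr}A_0\le CK$ by (8), and $d\le K$. Hence (6) yields
$$\Delta\le e_0+C\sqrt{KdL}+CdL\le CL^{3/2}\sqrt{dK}.\qquad∎$$

### Proof of Theorem 2

We have $S(\lambda)=\|u_\lambda\|^2+2k(\lambda)-\|z\|^2$. Since $k\le r$ and $u_{\gamma\lambda}\to0$ as $\gamma\to0$, it follows that $\|u_{\widehat\lambda}\|^2+2k(\widehat\lambda)\le2r+1$. By (2), the quantities $\widehat\ell=\ell(\widehat\lambda)$, $\ell^*$ and $|S(\widehat\lambda)|$ are at most $C(r+L)$. This proves the theorem when $d>r$ or $L>r$. We now assume $d,L\le r$, so that $\|z\|^2\le Cr$ and $\widehat\ell\le Cr$.

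If $\Delta(\widehat\lambda)>0$, then $k(\widehat\lambda)\le\langle z,f_{\widehat\lambda}\rangle\le C(r\widehat\ell)^{1/2}$. In all cases, Theorem 1 thus gives
$$\widehat\ell-S(\widehat\lambda)\le CL^{3/2}\big(d+\sqrt d\,(r\widehat\ell)^{1/4}\big)\le C\big(R+R^{3/4}\widehat\ell^{\,1/4}\big).\tag{10}$$

Next, apply Lemma 1 to the unsmoothed fields $f_g$ for $g\in\Gamma_0$, and use (F3). With probability at least $1-1/q$, all $g\in\Gamma_0$ satisfy
$$|\Delta(g)|\le C\sqrt{(\ell(g)+k(g))\,dL}+CdL.$$
Choose $g\in\Gamma_0$ with $\ell(g)\le\ell^*+1$. Since $k(g)=\langle z,f_g\rangle-\Delta(g)$, this inequality first gives $k(g)\le C(\sqrt{r\ell(g)}+dL)$, and then
$$S(\widehat\lambda)\le S(g)+1\le\ell^*+C\big(R+R^{3/4}(\ell^*)^{1/4}\big).\tag{11}$$

Add (10) and (11). Use $\widehat\ell^{\,1/4}\le(\ell^*)^{1/4}+(\widehat\ell-\ell^*)^{1/4}$, and absorb the last term by Young's inequality. This gives the bound on $\widehat\ell-\ell^*$. The bound on $|S(\widehat\lambda)-\ell^*|$ then follows from (10) and (11), and the last assertion follows from Young's inequality. ∎

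### Proof of Theorem 3

We build a shrinkage rule which varies only where the sample is unusually sparse, and we then find weights that produce it.

**1) The shrinkage rule.** Let $c_0\le1/20$ be a small absolute constant, and set
$$m=\min\{\lfloor(d-1)/2\rfloor,\lfloor c_0^2p\rfloor\},\qquad D=p^{1/3}m^{2/3},\qquad h=1/\lceil D/c_0\rceil.$$
For large $p$ we have $m\ge cd$, $mh\le c_0$ and $ph\ge c_0^{-1/3}/2$. Moreover $h\to0$ uniformly in $d$.

Divide $[1,2]$ into $1/h$ intervals of length $h$. The number $N_j$ of values $|y_i|$ in the $j$-th interval is binomial, with mean $n_j\ge2\varphi(2)ph\ge ph/10$. For $c_0$ small and $p$ large, the Berry–Esseen theorem gives $\mathbb P(N_j\le n_j-\sqrt{n_j})\ge1/10$. These events are pairwise negatively correlated, since the counts are multinomial. By Chebyshev's inequality, at least $1/(20h)\ge m$ of them occur with probability $1-O(h)$.

Select $m$ such intervals, and let $\Omega$ be the union of their closures. Below, $j$ ranges over the selected intervals. Define
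$$\chi(x)=\mathrm{Leb}(\Omega\cap[0,x]),\qquad b_i=\mathrm{sign}(y_i)\,\chi(|y_i|),\qquad k_0=\sum_j(N_j+1).$$
Then $\|b\|^2\le p(mh)^2\le c_0^2D$. By the uniform central limit theorem,
$$\sum_i|y_i|\mathbf 1(|y_i|>s)=2p\varphi(s)+O_P(\sqrt p)\qquad\text{uniformly in }s\ge0.$$
Integrating over $\Omega$ gives $\langle y,b\rangle=\sum_jn_j+mh\,O_P(\sqrt p)$. Hence, for $c_0$ small and with probability tending to one,
$$\langle y,b\rangle-k_0\ge\sum_j(\sqrt{n_j}-1)-mh\,O_P(\sqrt p)\ge\tfrac14m\sqrt{ph}\ge\tfrac14\sqrt{c_0/2}\;D.$$
Consequently,
$$\|b\|^2-2(\langle y,b\rangle-k_0)\le-cD.\tag{12}$$

**2) The weights.** Let $a_i=|y|_{\downarrow i}$, $a_{p+1}=0$ and $u_i=a_i-\chi(a_i)$. The function $x-\chi(x)$ is nondecreasing, and it equals a constant $\theta_j\ge1$ on the $j$-th selected interval. Put $\Lambda_0=0$ and
$$\Lambda_i=\min_j\Big\{\theta_ji+\sum_{l=1}^p(u_l-\theta_j)_+\Big\},\qquad1\le i\le p.$$
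We have $u_1+\dots+u_i\le\Lambda_i$. Equality holds exactly when $u_i\ge\theta_j\ge u_{i+1}$ for some $j$, that is, when $[a_{i+1},a_i]$ meets $\Omega$. This is the case at every cut of $b$, and for at most $k_0$ indices in all.

By concavity, the increments $\lambda_i=\Lambda_i-\Lambda_{i-1}$ are nonincreasing. They are positive and take at most $2m$ values: $\lambda_1$, the $\theta_j$, and at most $m-1$ transitional values. Summation by parts gives $\langle b,y-b\rangle=J_\lambda(b)$. Thus $b$ satisfies the optimality conditions for the weights $\lambda$.

For $\epsilon>0$, the sequence $\lambda^\epsilon=\lambda+\epsilon(p,\dots,1)$ has at most $2m\le d-1$ gaps different from $\epsilon$, so it belongs to $\mathcal L_d$. As $\epsilon\to0$, strong convexity gives $\widehat\beta(\lambda^\epsilon)\to b$, so the unsaturated constraints remain unsaturated. By (F2), $k(\lambda^\epsilon)\le k_0$ for small $\epsilon$. Now (1) and (12) give $\inf_{\mathcal L_d}S\le-cD$, which is the first assertion.

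**3) The loss.** Write $\widehat\ell=\ell(\widehat\lambda)$. By (1), with probability tending to one,
$$cD\le\Delta(\widehat\lambda)\le\|y\|\,\widehat\ell^{\,1/2}\le C(p\widehat\ell)^{1/2}.$$
Hence $\widehat\ell\ge cD(d/p)^{2/3}$. This completes the proof when $d\ge p/\log^9p$.

Otherwise $d\log^{3/2}p=o(D)$. The first inequality of (10), with $q=p$, then gives $cD\le\sqrt d\,(p\widehat\ell)^{1/4}\log^{3/2}p$. Therefore $\widehat\ell\ge cD/\log^6p$. ∎

### Proof of Theorem 4

Throughout, $\lambda$ is the quasi-spherical sequence and $\mu=\widehat\beta(\gamma\lambda)$.

**1) Cuts appear one at a time.** When $X=I_p$, the vector $|\mu|_\downarrow$ is the positive part of the nonincreasing isotonic regression of $|y|_\downarrow-\gamma\lambda$ [2]. Thus $i$ is a cut exactly when every average of $|y|_\downarrow-\gamma\lambda$ over a block $(j,i]$ is positive and exceeds every average over a block $(i,l]$.

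Each of these conditions says that $\gamma$ is less than a linear form in $|y|_\downarrow$ whose last positive coefficient has index $i$. So $i$ is a cut precisely for $\gamma$ below a threshold, and the $p$ thresholds are almost surely distinct. The largest one is $\gamma_0=\max_i\|y\|_{(i)}/\sqrt i$.

As $\gamma$ decreases, the space $V$ grows and $k$ increases by unit jumps. We use the versions which are right-continuous in $-\log\gamma$. This changes $k$ by at most one.

**2) The intensity of the jumps.** Let $m$ be the current pattern and $P$ the projector onto $V$. Let $a\in V$ be the vector which carries on each non-null cluster the signs of $m$ and the average of the corresponding weights. By [7, Theorem 1], $\mu=Py-\gamma a$, and the pattern at $\gamma$ equals $m$ if and only if
$$\mathrm{patt}(Py-\gamma a)=m\qquad\text{and}\qquad(I-P)y\in\gamma\,(\partial J_\lambda(m)-a).\tag{13}$$
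This also holds for $m=0$, with $P=0$ and $a=0$. The first condition persists as $\gamma$ decreases. The polytope in the second condition lies in $V^\perp$ and contains zero.

The pair $(m,Py)$ determines its own past. Indeed, the earlier solutions lie in $V$, and on $V$ the objective depends on $y$ only through $Py$, up to an additive constant. Let $\mathcal F$ be the filtration generated by this pair.

By (13), given $\mathcal F$, the vector $(I-P)y$ is standard Gaussian in $V^\perp$, conditioned to lie in $\gamma(\partial J_\lambda(m)-a)$. Let $g(\gamma)$ be the Gaussian measure of this set. The conditional probability of no jump down to $\gamma'<\gamma$ is $g(\gamma')/g(\gamma)$. In the time $-\log\gamma$, the counting process $k$ therefore has intensity
$$h=\frac{d\log g}{d\log\gamma}=p-k-\mathbb E\big[\|(I-P)y\|^2\mid\mathcal F\big]=\|Py\|^2-k-Z,$$
where $Z=\mathbb E[\|y\|^2-p\mid\mathcal F]$. In particular $0\le h\le p$.

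We start the clock at the first jump by writing $\gamma=\gamma_0e^{-t}$. Then $M(t)=k(t)-1-\int_0^th$ is a martingale, with
$$[M]_t=k(t)-1,\qquad\mathbb EM(t)^2\le pt.$$
Moreover $\mathbb EZ(t)^2\le2p$. Between jumps $d\mu/dt=\gamma a=Py-\mu$, so $\langle y,\mu\rangle$ has derivative $\|Py\|^2-\langle y,\mu\rangle$. Since $\mu$ is continuous, $\Delta=\langle y,\mu\rangle-k$ satisfies
$$\Delta(t)=-1-M(t)+\int_0^t(Z-\Delta).\tag{14}$$

Let $t_p=p^{-1/3}\log^2p$. Doob's inequality and (14) give $\sup_{t\le t_p}|\Delta|=O_P(\sqrt{pt_p})$. Inserting this bound in (14), we get
$$\sup_{t\le t_p}|\Delta(t)+M(t)|=o_P(p^{1/3}).\tag{15}$$

**3) The drift.** Set $\psi(x)=x^{-1/2}\int_0^x\bar\Phi^{-1}(v/2)\,dv$ on $(0,1]$, and $\psi(0)=0$. The empirical quantile function of the $|y_i|$ converges in $L^2$. By the Cauchy–Schwarz inequality,
$$\max_i\Big|\frac{\|y\|_{(i)}}{\sqrt{ip}}-\psi(i/p)\Big|=o_P(1).$$
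At $x=2\bar\Phi(s)$ we have $\psi^2=2\varphi(s)^2/\bar\Phi(s)$. Its logarithmic derivative in $s$ is $\varphi(s)/\bar\Phi(s)-2s$. This is strictly decreasing, because the Gaussian hazard rate has derivative less than one. So $\psi$ has a unique maximizer $x^*>0$, and $\gamma_0^2/p\to\omega$ in probability.

Every cut $i$ satisfies $\|y\|_{(i)}>\gamma\sqrt i$. Hence, uniformly for $t\le t_p$, all the cuts $i_1<\dots<i_k$ equal $p(x^*+o_P(1))$. Therefore
$$\|a\|^2=1+\sum_{j=2}^k\frac{\sqrt{i_j}-\sqrt{i_{j-1}}}{\sqrt{i_j}+\sqrt{i_{j-1}}}=1+o_P(1).$$

The function $v=\gamma J_\lambda(\mu)=\gamma\langle a,\mu\rangle$ is continuous and nonnegative, and $v(0)=0$. It satisfies
$$\frac{dv}{dt}=\gamma^2\|a\|^2-v,\qquad\frac{d\ell}{dt}=2v,\qquad\langle y,\mu\rangle=\ell+v.$$
It follows that $\ell$ is nondecreasing and that, uniformly for $t\le t_p$,
$$\ell(t)=\omega pt^2(1+o_P(1)),\qquad\langle y,\mu\rangle=\omega pt\,(1+o_P(1)).\tag{16}$$

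**4) The limit.** Let $M_p(t)=M(t/\nu)/\nu$. Its jumps have size $1/\nu\to0$. By (16) and the bound on $\Delta$, we have $k(t/\nu)/\nu^2\to t$ in probability, uniformly on compact sets. Hence $[M_p]_t\to t$ in probability. These two properties imply that $M_p$ converges in distribution to $\mathbb W$, by the martingale central limit theorem [8, Theorem 7.1.4].

By (1), (15) and (16), uniformly for $t\le\nu t_p$,
$$S(t/\nu)/\nu=t^2(1+o_P(1))+2M_p(t)+o_P(1).\tag{17}$$

Let $\widehat t$ be the selected time, set to zero if the selected $\gamma$ exceeds $\gamma_0$. With probability tending to one, Theorem 2 gives $\ell(\widehat t)\le Cp^{1/3}\log^2p$, and so $\widehat t\le t_p$ by (16). Doob's inequality on dyadic intervals gives
$$\mathbb P\big(|M_p(t)|\ge t^2/4\text{ for some }t\ge T\big)\le CT^{-3}.$$
Since $S(\widehat\lambda)\le1$, (17) shows that $\nu\widehat t$ is tight. The limit process $t^2+2\mathbb W(t)$ is continuous and has a unique minimizer. The argmin theorem [11, Theorem 2.7] now gives $\nu\widehat t\to\tau$, jointly with the process. Statement 1 follows.

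**5) LASSO.** Here $k$ is the size of the support. Let $N(s)=\#\{i:|y_i|>s\}$, $\bar N=\mathbb EN$ and $T=2\sqrt{\log p}$. At threshold $\gamma$,
$$S=2N(\gamma)-\int_\gamma^\infty2sN(s)\,ds,\qquad\ell=\int_\gamma^\infty2(s-\gamma)N(s)\,ds.$$
These two quantities have the same mean $\bar\ell(\gamma)$. For $\gamma\le T$ it satisfies $\bar\ell(\gamma)\ge T^{-2}\bar N(\gamma+1/T)\ge c\bar N(\gamma)/\log p$.

By Bernstein's inequality and monotonicity, with probability tending to one we have $N(T)=0$ and $|N-\bar N|\le C(\sqrt{\bar N\log p}+\log p)$ everywhere. For all $\gamma\le T$ it follows that
$$\max\{|S-\bar\ell|,|\ell-\bar\ell|\}\le C\big(\bar\ell^{\,1/2}+1\big)\log^2p\le\bar\ell/2+C\log^4p.$$
For $\gamma>T$, both $S$ and $\ell$ vanish. Thus $S\ge-C\log^4p$ everywhere, and $S\le1$ implies $\ell\le C\log^4p$. This proves statement 2. ∎
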